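# AN ALGORITHM FOR LOCAL QUADRATIC MINIMIZATION WITH ONE NEGATIVE EIGENVALUE, STRONGLY POLYNOMIAL RELATIVE TO LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## Abstract

A method is given for quadratic programs whose Hessian has at most one negative eigenvalue. Using a linear programming solver as a subroutine, it returns an exact local minimizer, or reports correctly that the problem is infeasible or unbounded below. The number of linear programs and arithmetic operations is polynomial in the numbers of variables and constraints, whatever the data. Neither boundedness nor non-degeneracy is assumed. Hence this nonconvex problem has a strongly polynomial algorithm if and only if linear programming has one. The central result is that a sign change can be located, within the same bounds, on the solution path of a parametric monotone complementarity problem, although the path may have exponentially many pieces.

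## 1. Introduction

We consider the problem

$$\text{Minimize } f(x)=\tfrac12x^TGx+g^Tx\quad\text{subject to}\quad A^Tx\ge b, \tag{1.1}$$

with $n$ variables, $m$ constraints and $G$ symmetric. The feasible set is denoted by $X$.

Wolfe[22] and Dantzig[8] solved convex problems of this form with the tools of linear programming (LP). Hashim[12] extended their method to indefinite $G$. He proved that it reaches a KT point under boundedness and non-degeneracy, and remarked that concave problems cost it no extra effort. The number of pivots was not bounded. This leaves the question of how far beyond convexity quadratic programming is really no harder than LP. We answer it in terms of the number of negative eigenvalues of $G$.

Call a procedure *LP-polynomial* if it meets two requirements.

- It uses only the four arithmetic operations, comparisons and calls to an LP solver, and the number of these is polynomial in the dimensions of the problem.
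- On rational data, every number it forms has length polynomial in the length of the input.

The solver reports infeasibility or unboundedness, or returns the optimal value together with an optimal vertex when there are vertices. A strongly polynomial LP algorithm, in the sense of [11], would make every such procedure strongly polynomial. The existence of such an algorithm is a form of Smale's ninth problem [19]. It is recorded as open in [7], and we do not settle it.

Our result is that, **if $G$ has at most one negative eigenvalue, an LP-polynomial procedure finds an exact local minimizer of (1.1) or shows that (1.1) is infeasible or unbounded below.** The method also applies to affine variational inequalities on polytopes whose symmetric part has at most one negative eigenvalue, and so to bimatrix games of rank one.

The closest earlier work is that of Kontogiannis, Pagourtzis and Panageas[13]. For one negative eigenvalue they find a local minimizer in polynomial time, by a scalar search whose number of steps grows with the length of the data. The algorithm of Adsul et al.[1] for games of rank one has the same dependence. With two negative eigenvalues, finding a KT point is CLS-complete and finding a local minimizer is NP-hard (see [13]). With one, global minimization is NP-hard (Pardalos and Vavasis[17]). Unless P = NP, our result therefore extends in neither direction. Nor can it come from the classical active set method, which with one negative eigenvalue may take exponentially many steps under every pivot rule (Bach et al.[3]).

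For convex problems, bounds independent of part of the data were obtained by Granot and Skorin-Kapov[10] and by Cui, Li and Miao[6]. De Loera, Haddock and Rademacher[9] gave a strongly polynomial reduction in the opposite direction, from LP to a convex quadratic program.

Like [13], we work on the solution path of a convex problem with one parameter. Such a path can have exponentially many pieces (Murty[15]), and they can be arbitrarily short. Megiddo's parametric search [14] deals with such paths by simulating an algorithm whose comparisons depend on the parameter in a controlled way. Here nothing is assumed about the inside of the LP solver.

Several other ideas are borrowed. The widths used below are the analogue of the max central path of Allamigeon et al.[2]. Measuring progress by events that the algorithm need not identify follows Vavasis and Ye[21], and our settled variables resemble the trapped variables of Natura[16]. The doubling search is that of Bentley and Yao[4]. Theorem 3.4 plays the role of Goemans' lemma in Radzik[18], and its pigeonhole proof is of the kind used by Strassen[20].

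Section 2 sets up the parametric problem. Section 3 contains the theorems and their proofs, and Section 4 collects the steps.

## 2. Preliminaries

A KT point of (1.1) is given by

$$Gx-A\lambda+g=0,\qquad v=A^Tx-b,\qquad v,\lambda\ge0,\qquad \lambda^Tv=0. \tag{2.1}$$

Symmetric elimination, which needs no square roots, writes $x^TGx$ as a weighted sum of squares of independent linear forms. Suppose that at most one weight is negative. Write that term as $-\frac\delta2(c^Tx)^2$, taking $c=0$ and $\delta=1$ if there is none. Then $G_0=G+\delta cc^T$ satisfies

$$x^TG_0x\ge\tfrac\delta2(c^Tx)^2. \tag{2.2}$$

As in [13], consider for each real $\theta$ the convex problem

$$F(\theta)=\inf_{x\in X}\left\{f(x)+\tfrac\delta2(c^Tx-\theta)^2\right\}. \tag{2.3}$$

Its KT conditions are (2.1) with $G_0$ for $G$ and $g-\delta\theta c$ for $g$. With $x=x^+-x^-$ and $\xi=(x^+,x^-,\lambda)$ they become

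$$\eta=M\xi+q+\theta p,\qquad z=(\xi,\eta)\ge0,\qquad \xi^T\eta=0, \tag{2.4}$$

where

$$M=\begin{bmatrix}G_0&-G_0&-A\\-G_0&G_0&A\\A^T&-A^T&O\end{bmatrix},\quad q=\begin{bmatrix}g\\-g\\-b\end{bmatrix},\quad p=\begin{bmatrix}-\delta c\\ \delta c\\0\end{bmatrix}. \tag{2.5}$$

We shall study (2.4) for any vectors $q,p$ and any matrix $M$ of order $N$ that is *monotone*, meaning that $\xi^TM\xi\ge0$ for all $\xi$. Let $Z(\theta)$ be the set of $z\ge0$ satisfying the linear equations in (2.4). If $Z(\theta)$ is nonempty, then (2.4) has a solution [5, Theorem 3.1.2].

For $1\le j\le2N$ let $\bar j$ be the index of the variable complementary to $z_j$. Put

$$Q(z)=\xi^T\eta,\qquad \langle z,z'\rangle=\sum_{j}z_jz'_{\bar j},$$

so that $Q(z+z')=Q(z)+Q(z')+\langle z,z'\rangle$. On the subspace $L=\{(\xi,M\xi)\}$, elimination gives

$$Q(w)=\sum_{i=1}^Nd_i(\ell_i^Tw)^2,\qquad d_i\ge0. \tag{2.6}$$

Thus $Q$ is convex on $Z(\theta)$, and for $z,z'\in Z(\theta)$,

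$$0\le Q(z-z')=Q(z)+Q(z')-\langle z,z'\rangle. \tag{2.7}$$

Let $B$ contain one index from each complementary pair. The values of $\theta$ for which some $z\in Z(\theta)$ vanishes outside $B$ form a closed interval, called a *piece*. Two linear programs find it. Its finite end points are called *breakpoints*. By Cramer's rule each breakpoint is, up to sign, a quotient of two minors of $[\,I\ M\ p\ q\,]$.

A *segment* on an interval is an affine map $\theta\mapsto z(\theta)\in Z(\theta)$. Its *gap* is the maximum of the quadratic $Q(z(\theta))$ on that interval. A segment of gap zero consists of solutions.

We close the section by returning to (2.5). Suppose that $Z(\theta)$ is nonempty for every $\theta$. By (2.7), two solutions at the same $\theta$ have $Q(z-z')=0$. By (2.2) they share the value of $c^Tx$, which we call $h(\theta)$. This function is affine on each of the finitely many pieces, and hence continuous. When $h(\theta)=\theta$, a solution of (2.4) solves (2.1). These facts do not use the symmetry of $G$.

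For symmetric $G$, the function $F(\theta)-\frac\delta2\theta^2$ is concave and has the continuous supergradient $-\delta h(\theta)$. Therefore

$$F'(\theta)=\delta(\theta-h(\theta)). \tag{2.8}$$

Let $\theta$ be a local minimizer of $F$ and let $x$ solve (2.3). Then $c^Tx=\theta$, and for feasible $x'$ near $x$,

$$f(x')\ge F(c^Tx')\ge F(\theta)=f(x). \tag{2.9}$$

So $x$ is a local minimizer of (1.1), as observed in [13].

## 3. The Method

The method keeps an interval of parameter values and a segment on it, and drives the gap to zero. Bisection reduces the gap geometrically, which is not enough for a bound independent of the data. We therefore add a long step. It guesses which variables are already close to their final size, and reduces the gap at once to the level at which that guess fails. We show that $O(N^2)$ guesses suffice.

**Theorem 3.1.** *Let $M$ be monotone, let $\alpha_0\le\beta_0$, and let $Z(\alpha_0)$ and $Z(\beta_0)$ be nonempty.*

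*(i) If $\alpha_0=\beta_0$, an LP-polynomial procedure solves (2.4) at this value.*

*(ii) If $\alpha_0<\beta_0$, let $\chi:[\alpha_0,\beta_0]\to\{+,-\}$ be any function with $\chi(\alpha_0)=+$ and $\chi(\beta_0)=-$. An LP-polynomial procedure finds a subinterval $[\alpha,\beta]$ with $\chi(\alpha)=+$ and $\chi(\beta)=-$, together with a segment of gap zero on it. It evaluates $\chi$ a number of times polynomial in $N$.*

*All the linear programs have $O(N)$ variables and constraints.*

Part (i) is needed as a subroutine for part (ii), which is the statement of interest. We postpone the proof and first draw the consequences.

**Theorem 3.2.** *Let $G$ have at most one negative eigenvalue. An LP-polynomial procedure returns a local minimizer $x$ of (1.1), or reports correctly that (1.1) is infeasible or unbounded below. If a feasible $x_0$ is supplied, the point returned has $f(x)\le f(x_0)$. This task has a strongly polynomial algorithm if and only if LP has one.*

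**Proof:** One linear program finds a feasible $x_0$ or shows that there is none. Two more find the interval of $\theta$ with $Z(\theta)\ne\emptyset$. If some $\theta$ is missing, (2.3) has no KT point there. A quadratic function bounded below on a nonempty polyhedron attains its minimum (the Frank–Wolfe theorem, see [5]). So $F(\theta)=-\infty$, and $f$ is unbounded below. We may thus assume that (2.8) holds everywhere. Put $\theta_0=c^Tx_0$, so that $F(\theta_0)\le f(x_0)$.

Say that $F$ *falls* at $\theta$ if $F'<0$ on some interval $(\theta,\theta+\varepsilon)$. If it does not, then $F'\ge0$ on some such interval, since $F'$ is piecewise affine. To decide which holds, apply Theorem 3.1 on $[\theta,\theta+1]$ with $\chi=+$ at $\theta$ only. This returns the solutions, and hence $F$, on an interval starting at $\theta$.

Replacing $c$ by $-c$ reflects $F$ and $\theta_0$. If $F$ falls at $\theta_0$ in neither orientation, then $\theta_0$ is a local minimizer. Otherwise choose an orientation in which it falls.

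Next apply Theorem 3.1 to the problem with constant term $p+\tau(q+\theta_0p)$, $0\le\tau\le1$, and with $\chi=+$ at $\tau=0$ only. For $\tau>0$ this is (2.4) at $\theta=\theta_0+1/\tau$, scaled by $\tau$. It is feasible at $\tau=0$ as well, because the feasible values of $\tau$ form a closed set. We obtain solutions $z^0+\tau z^1$ on some $[0,\tau_1]$. Hence $(\theta-\theta_0)z^0+z^1$ solves (2.4) for all $\theta\ge\theta_0+1/\tau_1$, and $F'$ is a known affine function there. If it is eventually negative, then $F\to-\infty$ and $f$ is unbounded below. Otherwise choose $\beta_0>\theta_0$ with $F'\ge0$ on $[\beta_0,\infty)$.

Finally apply Theorem 3.1 on $[\theta_0,\beta_0]$ with

$$\chi(\theta)=+\iff F(\theta)\le F(\theta_0)\ \text{and}\ F\text{ falls at }\theta. \tag{3.1}$$

On the resulting interval $[\alpha,\beta]$, $F'$ is affine, and it is negative just to the right of $\alpha$. If it vanishes inside the interval, that point is a local minimizer with value below $F(\alpha)\le F(\theta_0)$. If not, then $F'<0$ on $(\alpha,\beta)$ and $F(\beta)<F(\theta_0)$. Since $\chi(\beta)=-$, $F$ does not fall at $\beta$, and $\beta$ is a local minimizer. In both cases (2.9) gives $x$.

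Calls to Theorem 3.1 are nested at most two deep, so the procedure is LP-polynomial. This gives one direction of the last assertion. The case $G=0$ gives the other. ∎

**Theorem 3.3.** *Let $X$ be nonempty and bounded, and let $G$ be any square matrix such that $G+G^T$ has at most one negative eigenvalue. An LP-polynomial procedure finds $x\in X$ with $(Gx+g)^T(x'-x)\ge0$ for all $x'\in X$. In particular, it finds a Nash equilibrium of a bimatrix game whose payoff matrices $A_1,A_2$ have $\operatorname{rank}(A_1+A_2)\le1$.*

**Proof:** The required points are the solutions of (2.1). Since $X$ is bounded, the columns of $A$ positively span the space, so every $Z(\theta)$ is nonempty. Take $\alpha_0=\min_Xc^Tx-1$ and $\beta_0=\max_Xc^Tx+1$, and let $\chi(\theta)=+$ exactly when $h(\theta)>\theta$. On the interval given by Theorem 3.1, $h(\theta)-\theta$ is affine and has a zero.

For the game, $X$ is the product of the two strategy simplices, $g=0$ and $G(x_1,x_2)=-(A_1x_2,A_2^Tx_1)$. The form $x^TGx=-x_1^T(A_1+A_2)x_2$ is a product of two linear forms, so it has at most one negative square. ∎

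We now prepare the proof of Theorem 3.1. The search keeps a *bracket* $[\alpha,\beta]$, initially $[\alpha_0,\beta_0]$. In case (i) the bracket never changes, and its one point is called *interior*. In case (ii) the interior is $(\alpha,\beta)$, we maintain $\chi(\alpha)=+$ and $\chi(\beta)=-$, and the bracket changes only by probes.

To *probe* at an interior $\theta$, solve (2.4) there by part (i). This gives a piece containing $\theta$. Let $[\alpha',\beta']$ be its intersection with the bracket.

- If $\chi(\alpha')=+$ and $\chi(\beta')=-$, the search is finished.
- If $\chi(\alpha')=-$, replace $\beta$ by $\alpha'$.
- Otherwise replace $\alpha$ by $\beta'$.

If the search goes on, $\theta$ is no longer interior. The ends of the bracket are always breakpoints, $\alpha_0$ or $\beta_0$.

What follows is to be read twice. In case (i) there are no probes, and the argument proves part (i). Probes are then available, and the same argument proves part (ii). Each statement concerns the situation in which no probe has finished the search.

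The first result limits the number of scales that quotients of small polynomials can occupy.

**Theorem 3.4.** *Fix $a\in\mathbb R^s$ and an integer $D\ge2$. Let $\rho_1,\dots,\rho_K$ be numbers of the form $P(a)/P'(a)$, where $P,P'$ are integer polynomials of degree at most $D$, each with coefficients of absolute sum at most $2^D$. If $\rho_1\ge2$ and $\rho_{l+1}\ge\rho_l^{3/2}$ for all $l$, then $K=O(s^2\log(sD))$, with an absolute constant.*

**Proof:** Put $T=3((s+2)D)^{s+1}+1$. Suppose that $K>(s+1)\lceil\log_{3/2}T\rceil$. Then there is a subsequence $R_i=P_i(a)/P_i'(a)$, $0\le i\le s+1$, with $R_0\ge2$ and $R_{i+1}\ge R_i^T$. By induction, $R_i\ge2\prod_{l<i}R_l^{T-1}$. List the products $\prod_iR_i^{e_i}$, $0\le e_i<T$, lexicographically with the last exponent most significant. Each is at least twice its predecessor. Hence different sets $S$ of exponent vectors give different sums of these products.

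It follows that the $2^{T^{s+2}}$ polynomials

$$\sum_{e\in S}\prod_iP_i^{e_i}(P_i')^{T-1-e_i}$$

are distinct. With $W=(s+2)DT$, each has degree less than $W$ and coefficients of absolute value at most $2^{2W}$. There are at most $2^{3W^{s+1}}$ such polynomials. Since $3W^{s+1}<T^{s+2}$, this is a contradiction. ∎

The next theorem is the basic tool. It solves a minimax problem approximately for all remaining parameter values at once.

**Theorem 3.5.** *Let $Y(\theta)=\{y\ge0:Ey=e+\theta e'\}$, where $E$ has $O(N)$ rows and columns. Let $\varphi_1,\dots,\varphi_k:[0,\infty)\to[0,\infty]$ be nondecreasing functions with $\varphi_i(0)=0$, whose values can be compared. Put*

$$\Phi(y)=\max_{i\le k}\varphi_i(y_i),\qquad\psi(\theta)=\inf_{y\in Y(\theta)}\Phi(y).$$

*An LP-polynomial procedure shrinks the bracket and then either reports that $Y(\theta)$ is empty for all interior $\theta$, or returns an affine map $\theta'\mapsto y(\theta')\in Y(\theta')$ on the bracket such that*

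$$\Phi\big(y(\theta')/2k\big)\le\psi(\theta) \tag{3.2}$$

*for all $\theta'$ in the bracket and all interior $\theta$.*

**Proof:** For each $i\le k$ keep a *record* $r_i$, initially $\infty$, and a step $\sigma_i$, initially $2k$. Keep also two bounds, initially $V^-=0$ and $V^+=\infty$.

A *trial* puts $t_i=r_i/\sigma_i$. The values $\theta$ in the bracket for which $Y(\theta)$ has a point with $y_i\le t_i$ for all $i\le k$ form a closed interval, possibly empty. Find it by two linear programs, and probe in turn at each of its end points that is interior. Afterwards the interval either contains the bracket (a *success*) or contains no interior point (a *failure*).

After a failure with all $t_i$ infinite, report emptiness. After any other failure, charge the trial to an index $i$ minimizing $\varphi_i(t_i)$ among those with $t_i$ finite. For interior $\theta$, every point of $Y(\theta)$ has some $y_l>t_l$, so $\psi(\theta)\ge\varphi_i(t_i)$. Replace $V^-$ by $\max(V^-,\varphi_i(t_i))$ and reset $\sigma_i=2k$.

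After a success, minimize $\sum_{i\le k}y_i/t_i$ over $Y(\alpha)$ and over $Y(\beta)$. Let $\bar y$ be the componentwise maximum of the two optimal vertices. Both optimal values are at most $k$, so $\bar y_i\le kt_i$. Charge the trial to an index with $\varphi_i(\bar y_i/2k)=\Phi(\bar y/2k)$. If this value is at most $V^+$, make it the new $V^+$ and store the affine map joining the two vertices.

Stop as soon as $V^+\le V^-$. The stored map then satisfies (3.2). If a success does not stop the procedure, then $\bar y_i>0$. In that case, if $r_i$ is finite, form the ratio $\rho=r_i/\bar y_i$ and set $\sigma_i=k\rho^2$. Then, whether or not $r_i$ was finite, set $r_i=\bar y_i$.

It remains to count the trials. Every finite record is a coordinate of a vertex of $Y(\theta)$, where $\theta$ is a breakpoint, $\alpha_0$ or $\beta_0$. By Cramer's rule, Theorem 3.4 applies to quotients of records, with $s=O(N^2)$ and $D=O(N\log(2N))$. Here $a$ lists the entries of $E,e,e',M,q,p,\alpha_0,\beta_0$. Let $K$ be the resulting bound.

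Disregard the latest trial, and consider the trials charged to one index $i$. After the first success they consist of runs of successes separated by single failures. Indeed, a failure with $\sigma_i=2k$ gives $V^-\ge\varphi_i(r_i/2k)\ge V^+$ and stops the procedure. The inequality $\bar y_i\le kt_i$ shows that the first ratio of a run is at least $2$, and that each later ratio is at least the square of the preceding one. So a run has length at most $K$.

Let $r^*$ be the last record of $i$ in these trials. Take a run other than the last, ending with record $r$ and ratio $\rho$. The failure after it had $t_i=r/(k\rho^2)$. The record $r^*$ was made later without stopping the procedure, so $\varphi_i(r^*/2k)>\varphi_i(t_i)$. Hence $r^*>2kt_i>r/\rho^2$, and $\Delta=r/r^*$ satisfies $2\le\Delta<\rho^2$. The corresponding quotient for the preceding run is at least $\rho\Delta>\Delta^{3/2}$. Applying Theorem 3.4 to these quotients in reverse order shows that there are at most $K+1$ runs.

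There are therefore $O(kK^2)$ trials. Each $t_i$ is formed from at most two records, so lengths do not accumulate from trial to trial. ∎

We use this theorem in two ways.

First, let $z(\cdot)$ be a segment on a bracket $[\alpha',\beta']$ with $\alpha'<\beta'$. Apply the theorem with $k=1$ and $\varphi_1(y)=y$ to $y=\theta-\alpha'$, and then to $y=\beta'-\theta$. On the new bracket each of these weights varies by a factor of at most $2$. Hence

$$z(\theta)\le2z(\theta')\quad\text{for all }\theta,\theta'\text{ in the bracket}. \tag{3.3}$$

We call this *narrowing*. In case (i), (3.3) is automatic.

Second, a term $Q(w)$ with $w\in L$ is represented, through (2.6), by the $N$ terms $d_iy_i^2$ and the constraints $y_i\ge|\ell_i^Tw|$. We shall always have $k\le5N$. Put

$$\gamma=100N^3\ge N(2k)^2,$$

so that (3.2) gives $Q(w)\le\gamma\psi(\theta)$.

**Theorem 3.6.** *Suppose a segment of gap $\mu>0$ on the bracket is given, and let $R\ge2$ be an integer bounded by a polynomial in $N$. An LP-polynomial procedure shrinks the bracket and returns a segment of gap at most $\mu/R$. Its encoding length is polynomial in that of $M,q,p,\alpha_0,\beta_0$ alone.*

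**Proof:** In case (i) the segment is a point $z$. Use Theorem 3.5 to minimize $Q(z'-z)$ over $z'\in Z(\alpha_0)$ with $\langle z,z'\rangle\le\mu$. By (2.7), a solution of (2.4) is admissible and has value at most $\mu$. We obtain $w=z'-z$ with $Q(w)\le\gamma\mu$ and $\langle z,w\rangle\le-\mu$. Therefore

$$Q\big(z+w/2\gamma\big)\le(1-1/4\gamma)\mu.$$

Move to this point, and control its length as in the minor cycles of Wolfe[23]. Consider the affine space given by the equations of (2.4), with the currently vanishing components fixed at zero. Elimination yields either a minimizer of $Q$ on this space or a direction along which $Q$ decreases linearly. Move towards the minimizer, or along the direction, until the minimizer is reached or a new component vanishes. One of these happens, since $Q\ge0$ on $Z(\alpha_0)$. In the second event, repeat.

After at most $2N+1$ moves we reach a minimizer computed from the data and a zero pattern only, and $Q$ has not increased. Each move is a projective map of the current point with coefficients computed from the data, so intermediate lengths grow only additively. Repeating the whole step $4\gamma\lceil\log_2R\rceil$ times proves the claim.

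In case (ii), first narrow the bracket. Let $z^\alpha,z^\beta$ be solutions that are vertices of $Z(\alpha),Z(\beta)$, found by part (i) and a linear program. By (3.3), $d=z(\beta)-z(\alpha)$ satisfies $|d|\le z(\alpha)$ and $|d|\le z(\beta)$. Since $z^\alpha+d-z^\beta\in L$, its $Q$-value is nonnegative. Expanding and using (2.7),

$$\langle z^\alpha,z^\beta\rangle\le Q(d)+\langle z^\alpha,d\rangle-\langle z^\beta,d\rangle\le Q(z(\alpha))+\langle z^\alpha,z(\alpha)\rangle+\langle z^\beta,z(\beta)\rangle\le3\mu.$$

The segment joining $z^\alpha$ to $z^\beta$ thus has gap $\frac14\langle z^\alpha,z^\beta\rangle\le\mu$.

For a solution $z^\theta$ at $\theta=(1-t)\alpha+t\beta$, (2.7) gives

$$(1-t)\langle z^\theta,z^\alpha\rangle+t\langle z^\theta,z^\beta\rangle\le t(1-t)\langle z^\alpha,z^\beta\rangle.$$

So a probe at the midpoint, followed by the choice of a vertex solution at the new end, at least halves $\langle z^\alpha,z^\beta\rangle$. Make $\lceil\log_2R\rceil$ such probes. ∎

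For $\mu>0$ define the *widths*

$$\omega_j(\theta,\mu)=\sup\{z_j:z\in Z(\theta),\ Q(z)\le\mu\}.$$

**Theorem 3.7.** *Given a segment of gap at most $\mu$, where $\mu>0$, an LP-polynomial procedure shrinks the bracket and returns the squares of numbers $u_j\in[0,\infty]$ such that*

$$\omega_j(\theta,\mu)\le u_j\le60\gamma\,\omega_j(\theta,\mu) \tag{3.4}$$

*for all $j$ and all interior $\theta$.*

**Proof:** Narrow the bracket and put $\hat z=z(\alpha)$. Let

$$\mathcal W=\Big\{w\in L:\ w\ge-\hat z,\ \sum_l\hat z_{\bar l}|w_l|\le\mu,\ Q(w)\le\mu\Big\},\qquad\pi_j=\sup_{w\in\mathcal W}w_j.$$

Consider minimizing $\max(\tau^2,Q(w)/\mu)$ subject to

$$w\in L,\quad\tau\ge0,\quad w_j=1,\quad w\ge-\tau\hat z,\quad\sum_l\hat z_{\bar l}|w_l|\le\tau\mu.$$

By scaling $w$, this problem is infeasible if $\pi_j=0$ and has value $1/\pi_j^2$ otherwise. In the latter case Theorem 3.5 gives a feasible point of value $V$ with $1/\pi_j^2\le V\le\gamma/\pi_j^2$. Put $\Pi_j=\gamma/V$, or $\Pi_j=0$ in the infeasible case. Then $\pi_j^2\le\Pi_j\le\gamma\pi_j^2$. Define

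$$u_j^2=100(\hat z_j^2+\Pi_j).$$

Fix an interior $\theta$ and write $\tilde z=z(\theta)$, so that $\hat z/2\le\tilde z\le2\hat z$. Let $z'\in Z(\theta)$ have $Q(z')\le\mu$, and put $w=z'-\tilde z$. Then $w\ge-2\hat z$. By (2.7), $Q(w)\le2\mu$ and

$$\sum_l\hat z_{\bar l}|w_l|\le2\langle\tilde z,z'\rangle+4Q(\tilde z)\le8\mu.$$

So $w/8\in\mathcal W$, and $z_j'\le2\hat z_j+8\pi_j\le u_j$. This is the first inequality.

Conversely let $w\in\mathcal W$. Then $z'=\tilde z+w/2$ lies in $Z(\theta)$, and $Q(z')\le\mu+\mu+\mu/4\le3\mu$. If $z^*$ is a solution at $\theta$, convexity gives $Q((z'+2z^*)/3)\le\mu$. Hence $\omega_j(\theta,\mu)\ge(\hat z_j+\pi_j)/6$. Since $u_j\le10\gamma(\hat z_j+\pi_j)$, the second inequality follows. ∎

We come to the long step. The procedure below is not told $\theta$, $z^*$ or $\mu$, and $\mu$ may be arbitrarily small compared with the current gap.

**Theorem 3.8.** *Let $C\subseteq\{1,\dots,2N\}$, and let finite numbers $u_j\ge0$, $j\in C$, be given by their squares. There is an LP-polynomial procedure, which shrinks the bracket, with the following property. Suppose that a point $\theta$ interior to the new bracket, a solution $z^*$ at $\theta$, and numbers $\mu>0$, $\Gamma\ge1$ satisfy*

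$$z_j^*\le u_j\le\Gamma\,\omega_j(\theta,\mu)\qquad(j\in C), \tag{3.5}$$

$$\omega_j(\theta,\mu)\ge9Nz_j^*\qquad(j\notin C). \tag{3.6}$$

*Then the procedure returns a segment of gap at most $12\gamma\Gamma\mu$.*

**Proof:** Apply Theorem 3.5 to the set of pairs

$$z,z^\circ\in Z(\theta),\qquad4z_j^\circ\le z_j\quad(j\notin C). \tag{3.7}$$

The terms of $\Phi$ are:

- the $N$ terms representing $Q(z-z^\circ)$;
- $u_jz_{\bar j}$ for each $j\in C$;
- for each $j\in C$, the function of $z_j^\circ$ equal to $0$ on $[0,u_j]$ and to $\infty$ beyond.

Their values are compared through their squares. Unless emptiness is reported, return the segment $z(\cdot)$.

We first bound $\psi(\theta)$. By (3.6), for each $j\notin C$ there is a point of $Z(\theta)$ with $Q\le\mu$ whose $j$th component is at least $8Nz_j^*$. For $j\in C$ take the point $z^*$. Let $z$ be the average of these $2N$ points, and let $z^\circ=z^*$. This pair satisfies (3.7), and $Q(z-z^*)\le Q(z)\le\mu$.

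By (2.7), every $z'\in Z(\theta)$ with $Q(z')\le\mu$ has $z_j'z_{\bar j}\le2\mu$. So (3.5) gives $u_jz_{\bar j}\le2\Gamma\mu$ for $j\in C$. The terms of the third kind vanish. Hence $\psi(\theta)\le2\Gamma\mu$.

Now let $(z,z^\circ)$ be the returned pair at any point of the bracket. By (3.2), $Q(z-z^\circ)\le\gamma\psi(\theta)$, and for $j\in C$,

$$z_j^\circ\le2ku_j,\qquad u_jz_{\bar j}\le2k\psi(\theta).$$

Using (3.7) for the indices outside $C$,

$$\langle z,z^\circ\rangle=\sum_jz_j^\circ z_{\bar j}\le\tfrac12Q(z)+2N(2k)^2\psi(\theta)\le\tfrac12Q(z)+2\gamma\psi(\theta).$$

By (2.7), $Q(z)\le Q(z-z^\circ)+\langle z,z^\circ\rangle$. Therefore $Q(z)\le6\gamma\psi(\theta)\le12\gamma\Gamma\mu$. ∎

**Proof of Theorem 3.1:** Put

$$\Gamma_0=60\gamma,\qquad\Gamma=9N\Gamma_0^2,\qquad R=13\gamma\Gamma.$$

Start from the segment joining vertices of $Z(\alpha_0)$ and $Z(\beta_0)$, or from a single vertex in case (i). Stop whenever a segment of gap zero appears.

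The search proceeds in *rounds*. A round starts with a gap $\mu$, the numbers $u_j$ of Theorem 3.7 for that gap, and $C=\{j:u_j<\infty\}$. It consists of *passes*, each with three steps.

1. Apply Theorem 3.8 to $C$ and $u$. Adopt its segment if one is returned and has smaller gap than the current one.
2. Reduce the gap by the factor $R$ using Theorem 3.6. Call the new gap $\mu'$, and compute numbers $u_j'$ for it by Theorem 3.7.
3. Remove from $C$ every $j$ with $u_j>9N\Gamma_0u_j'$.

If an index was removed, another pass is made with the same $u$. Otherwise the round ends, and the next one starts from $\mu'$ and $u'$. A round has at most $2N+1$ passes.

Suppose that $N+1$ rounds are completed. Choose $\theta$ interior to the bracket at that moment, and a solution $z^*$ at $\theta$. This $\theta$ was interior to every earlier bracket, so all the preceding theorems apply to it. Call $j$ *settled* at level $\mu$ if

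$$\omega_j(\theta,\mu)<9Nz_j^*.$$

A settled index remains settled at all lower levels. It has $z_j^*>0$, so at most $N$ indices are ever settled.

Consider one round. If $j$ is settled at its starting level, then $u_j$ is finite, and in every pass (3.4) gives

$$u_j<9N\Gamma_0z_j^*\le9N\Gamma_0u_j'.$$

So $j$ belongs to $C$ throughout the round.

In the last pass nothing is removed. Hence for all $j\in C$,

$$z_j^*\le u_j\le9N\Gamma_0u_j'\le\Gamma\,\omega_j(\theta,\mu'),$$

which is (3.5) at level $\mu'$. If (3.6) also held at that level, step 1 would have left a gap of at most $12\gamma\Gamma\mu'$. Step 2 would then give $\mu'\le\frac{12}{13}\mu'$, which is impossible for $\mu'>0$. So some $j\notin C$ is settled at level $\mu'$. Being outside $C$, it was not settled when the round began.

Each completed round thus settles a new index, and $N+1$ rounds cannot be completed. The search stops within $(N+1)(2N+1)$ passes.

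Finally, consider the lengths of the numbers. Apart from $C$, a pass receives only the bracket, the segment and the numbers $u_j^2$. The ends of the bracket are breakpoints, $\alpha_0$ or $\beta_0$. The segment has length polynomial in that of the data, by Theorem 3.6. The $u_j^2$ come from one application of Theorem 3.7 to such a segment. So a single polynomial bounds the lengths in all passes. Every system used has $O(N)$ rows and columns. ∎

## 4. The Algorithm

The algorithm falls into two parts. Part 1 handles the quadratic program and calls Part 2, which searches the path.

**Part 1:** Find a feasible $x_0$, form $c$, $\delta$ and (2.5), and put $\theta_0=c^Tx_0$. Report unboundedness if some $Z(\theta)$ is empty. If $F$ falls at $\theta_0$ in neither orientation, return a solution of (2.3) at $\theta_0$.

Otherwise orient $c$ so that $F$ falls, and find the last piece of the path. This gives either unboundedness or the end point $\beta_0$. Run Part 2 on $[\theta_0,\beta_0]$ with the signs (3.1). Return the solution at the interior zero of $F'$ on the final interval, or at its right end if there is no such zero.

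**Part 2:** The search stops as soon as a gap is zero or a probe finishes it. Its outline is as follows.

*(a) Form the initial segment, and compute $u$ by Theorem 3.7.*

*(b) Set $C=\{j:u_j<\infty\}$.*

*(c) Apply Theorem 3.8 to $C$ and $u$, and keep the segment of smaller gap.*

*(d) Reduce the gap by the factor $R$, using Theorem 3.6.*

*(e) Compute $u'$ for the new gap by Theorem 3.7.*

*(f) If some $j\in C$ has $u_j>9N\Gamma_0u_j'$, remove all such indices and go to (c).*

*(g) Otherwise set $u=u'$ and go to (b).*

Only the squares of the $u_j$ are stored, so no square root is taken. The negative eigenvalues of $G$ may be counted on the affine hull of $X$, since $m$ linear programs identify the implicit equalities and these can be eliminated first.

With any polynomial-time LP solver the algorithm runs in polynomial time, and the number of subproblems it solves is bounded in terms of $n$ and $m$ alone. The degree of this bound is high. Theorem 3.4 gives $K=O(N^4\log N)$, and one use of Theorem 3.5 is allowed $O(NK^2)$ trials. No attempt has been made to lower these figures, and no claim of practical efficiency is made.

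## References

[1] Adsul, B., Garg, J., Mehta, R., Sohoni, M. and von Stengel, B., Fast algorithms for rank-1 bimatrix games, *Oper. Res.,* **69** (2021), 613-631.

[2] Allamigeon, X., Dadush, D., Loho, G., Natura, B. and Végh, L.A., Interior point methods are not worse than simplex, *Proc. 63rd IEEE FOCS,* (2022).

[3] Bach, E., Disser, Y., Huiberts, S. and Mosis, N., An unconditional lower bound for the active-set method in almost-linear programming, *arXiv:2507.16648.*

[4] Bentley, J.L. and Yao, A.C., An almost optimal algorithm for unbounded searching, *Inform. Process. Lett.,* **5** (1976), 82-87.

[5] Cottle, R.W., Pang, J.-S. and Stone, R.E., The Linear Complementarity Problem, *Academic Press,* (1992).

[6] Cui, B., Li, H. and Miao, X., Extending Tardos's theorem to separable convex quadratic programming, *arXiv:2610.07465,* (2026).

[7] Dadush, D., Koh, Z.K., Natura, B., Olver, N. and Végh, L.A., Solving classes of linear programs with strongly polynomial straight line complexity in strongly polynomial time, *arXiv:2610.26073,* (2026).

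[8] Dantzig, G.B., Linear Programming and Extensions, *Princeton University Press,* (1963).

[9] De Loera, J.A., Haddock, J. and Rademacher, L., The minimum Euclidean-norm point on a convex polytope: Wolfe's combinatorial algorithm is exponential, *arXiv:1710.02608,* (2017).

[10] Granot, F. and Skorin-Kapov, J., Towards a strongly polynomial algorithm for strictly convex quadratic programs: an extension of Tardos' algorithm, *Math. Prog.,* **46** (1990), 225-236.

[11] Grötschel, M., Lovász, L. and Schrijver, A., Geometric Algorithms and Combinatorial Optimization, *Springer,* (1988).

[12] Hashim, M.H.A., An algorithm for general quadratic programming, *ICTP preprint IC/98/103,* (1998).

[13] Kontogiannis, A., Pagourtzis, A. and Panageas, I., The computational landscape of constrained cubic regularization and quadratic programming, *arXiv:2612.28880,* (2026).

[14] Megiddo, N., Combinatorial optimization with rational objective functions, *Math. Oper. Res.,* **4** (1979), 414-424.

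[15] Murty, K.G., Computational complexity of parametric linear programming, *Math. Prog.,* **19** (1980), 213-219.

[16] Natura, B., Circuit diameter of polyhedra is strongly polynomial, *arXiv:2602.06958,* (2026).

[17] Pardalos, P.M. and Vavasis, S.A., Quadratic programming with one negative eigenvalue is NP-hard, *J. Global Optim.,* **1** (1991), 15-22.

[18] Radzik, T., Fractional combinatorial optimization, in Handbook of Combinatorial Optimization (Eds. Du, D.-Z. and Pardalos, P.M.), *Kluwer,* (1998).

[19] Smale, S., Mathematical problems for the next century, *Math. Intelligencer,* **20** (1998), 7-15.

[20] Strassen, V., Polynomials with rational coefficients which are hard to compute, *SIAM J. Comput.,* **3** (1974), 128-149.

[21] Vavasis, S.A. and Ye, Y., A primal-dual interior point method whose running time depends only on the constraint matrix, *Math. Prog.,* **74** (1996), 79-120.

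[22] Wolfe, P., The simplex method for quadratic programming, *Econometrica,* **27** (1959), 382-398.

[23] Wolfe, P., Finding the nearest point in a polytope, *Math. Prog.,* **11** (1976), 128-149.
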